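# Two-terminal Erasure Source-Broadcast without Feedback: The Latency of Linear Codes within 4.6%, and Exactly for Well-Separated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transmission of an equiprobable source to two receivers over an erasure broadcast channel without feedback. Each receiver must recover a prescribed fraction of the source, and the erasure rates are $\epsilon_1<\epsilon_2$. We give a linear code whose latency is within a factor $1+1/(8e)<1.046$ of the best linear code, for every finite field, channel and pair of distortions. The code is exactly optimal among linear codes at all distortions when $\epsilon_1\le\epsilon_2^5/25$. The same holds when $\epsilon_1<\epsilon_2^2$ and the weaker user's distortion is sufficiently small. Finally, we show that the worst-case ratio of the latency to the point-to-point bound is $1+1/e$. This holds for linear codes over every field, and for arbitrary codes in the limit of large alphabets.

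## I. Introduction

Feedback can remove the cost of broadcasting. Tan, Mahdaviani and Khisti [1] considered two users who each require a fraction of a common source over an erasure broadcast channel. They showed that the point-to-point bound on the latency is achievable with feedback from both users, or from the stronger user alone. Three users are treated in [2]. As the conclusion of [1] points out, the problem without feedback was unsolved, so the size of the saving was unknown.

The problem without feedback is also of independent interest. A broadcaster often cannot collect acknowledgements, and must serve devices with different channels and demands from one stream of linearly coded packets.

The closest earlier scheme is the successive segmentation of [3], which sends each source symbol uncoded at most once. Further bounds appear in [4], and general converse methods for source broadcasting in [5], [6]. Partial recovery with LT codes is studied in [7]. Roozbehani and Polyanskiy [8] bound the performance of systematic linear codes at two erasure rates, and show that nonlinear codes can degrade more gracefully in bit error rate.

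We prove the following results.

1. A linear code built from repetitions and random linear combinations achieves an explicit latency $w_{\rm in}$ (Theorem 1). The idea of adding a random combination to a repeated symbol comes from [1], where feedback controls the repetitions.
2. For every channel and all distortions, $w_{\rm in}$ is within a factor $1+1/(8e)$ of the optimal linear latency (Theorem 2).
3. The optimal linear latency equals $w_{\rm in}$ if $\epsilon_1\le\epsilon_2^5/25$, or if $\epsilon_1<\epsilon_2^2$ and the weaker user's distortion is sufficiently small (Theorem 3).
4. The worst-case ratio to the point-to-point bound is $1+1/e$ for linear codes, and tends to $1+1/e$ for arbitrary codes as the alphabet grows (Theorem 4).

For example, take erasure rates $(0.7,0.95)$ and distortions $(0,5/6)$. The point-to-point bound is $3.33$, and successive segmentation achieves $5.38$. We place the optimal linear latency between $4.28$ and $4.35$.

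In the range of Theorem 3 the excess over the point-to-point bound is smaller, but we determine it exactly. To our knowledge, these are the first matching bounds for linear codes at which that excess is positive.

Theorem 2 builds on a theorem of Dughmi, Roughgarden and Yan [9]: the expected rank of a Poisson sample from a matroid is concave in the intensities. A tangent inequality derived from it was recently used for prophet inequalities in [10]. We use the second-derivative computation of [9] along a different curve, on which integrality gives a sharper inequality. Theorem 3 needs a separate argument, based on Harris's inequality [11].

## II. System Model

The source $S^N=(S(1),\dots,S(N))$ is uniform on $\mathbb F_q^N$. The case $q=2$ is the source of [1]. The transmitter sends $X^W\in\mathbb F_q^W$. User $i\in\{1,2\}$ sees each channel symbol erased with probability $\epsilon_i$, independently over time and of the source, where $0<\epsilon_1<\epsilon_2<1$. Since there is no feedback, the correlation between the two users' erasures is irrelevant. We write $[W]=\{1,\dots,W\}$ and

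$$
p_i=1-\epsilon_i,\qquad \gamma=p_2/p_1,\qquad \theta=\epsilon_1/\epsilon_2 .
$$

**Definition 1.** An $(N,W,d_1,d_2)$ code consists of an encoder $\mathbb F_q^N\to\mathbb F_q^W$ and two decoders. For each $j\in[N]$, decoder $i$ outputs either $S(j)$ or the erasure symbol $\star$. It outputs at most $Nd_i$ erasures in expectation.

**Definition 2.** The code is *linear* if $X(t)=\langle x_t,S^N\rangle$ for fixed vectors $x_1,\dots,x_W\in\mathbb F_q^N$. The decoders are unrestricted.

**Definition 3.** Latency $w$ is $(d_1,d_2)$-achievable if, for every $\xi>0$ and all large $N$, there is an $(N,W,d_1+\xi,d_2+\xi)$ code with $W\le(w+\xi)N$. The least achievable latency is $w_{\rm all}$, and the least achievable with linear codes is $w_{\rm lin}$.

Both quantities are at least the point-to-point bound

$$
w^+=\max_{i\in\{1,2\}}\frac{1-d_i}{p_i},
$$

which is the latency achieved with feedback in [1].

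Linear codes can be described by ranks. Let $u_1,\dots,u_N$ be the unit vectors. For $R\subseteq[W]$, put

$$
V(R)=\operatorname{span}\{x_t:t\in R\},\qquad A(R)=\{j:u_j\in V(R)\}.
$$

Given the channel symbols indexed by $R$, the symbol $S(j)$ is determined if $j\in A(R)$, and is uniform otherwise. If $R_i$ is the set received by user $i$, the least distortion of that user is therefore

$$
\delta_i=1-\mathbb E|A(R_i)|/N .
$$

Moreover,

$$
\mathbb E\dim V(R_1)\ge N(1-\delta_1),\qquad \mathbb E\dim V(R_2)\le p_2W. \tag{1}
$$

**Remark 1.** The least Hamming distortion of a linear code is $(1-1/q)\delta_i$. Our results on linear codes thus apply to Hamming distortion after rescaling.

## III. Coding Scheme

We first count the transmissions that repetition wastes at the weaker user. We then fill them with coded symbols.

### A. Repetition Coding

Fix $\tau\ge0$, and write $\tau=k+f$ with $k=\lfloor\tau\rfloor$. In a group of source symbols, send a fraction $1-f$ of them $k$ times and the others $k+1$ times. On average, user $i$ misses a fraction

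$$
E_i(\tau)=(1-f)\epsilon_i^k+f\epsilon_i^{k+1}
$$

of the group. Per symbol, the user receives $p_i\tau$ copies, of which $p_i\tau-1+E_i(\tau)$ are duplicates. The number of duplicates increases with the received set, so user 1 has at least as many as user 2 on average.

Let

$$
\alpha=\frac1{p_2\tau+E_2(\tau)},\qquad\text{so that}\qquad 1-\alpha=\alpha\bigl(p_2\tau-1+E_2(\tau)\bigr)\ge 0. \tag{2}
$$

If $\alpha N$ symbols are repeated, user 2 receives on average one duplicate for each of the other $(1-\alpha)N$ symbols.

The ratio $p_2\tau/E_2(\tau)$ increases continuously from $0$ to $\infty$. For $d_2\in(0,1]$, we choose the unique $\tau$ at which it equals $(1-d_2)/d_2$. Then

$$
\alpha E_2(\tau)=d_2,\qquad \alpha\tau=\frac{1-d_2}{p_2}. \tag{3}
$$

Define $\psi(d_2)=\alpha E_1(\tau)$, and set $\psi(0)=0$.

### B. Inner Bound

If $d_2=0$, random linear combinations of the whole source achieve latency $1/p_2$. Assume $d_2>0$ and fix $\xi>0$. Split the source into a *repeated segment* of $\alpha N$ symbols and a *common segment* of $(1-\alpha)N$ symbols. We ignore rounding.

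We use the fact that $n+r$ independent uniform linear equations determine $n$ unknowns with probability at least $1-q^{-r}$.

In Phase I, we send the repeated segment as above, adding to each transmission a fresh uniform linear combination of the common segment. We then send $\xi N$ further combinations of the common segment alone.

A user who receives several transmissions of one repeated symbol subtracts the first from the others. Each duplicate then gives an independent uniform equation in the common segment. By (2) and the law of large numbers, both users decode that segment with probability tending to one. They subtract it and recover every repeated symbol of which they received a copy. The distortions are now $\psi(d_2)+o(1)$ for user 1 and $d_2+o(1)$ for user 2.

Phase II is needed only if $\psi(d_2)>d_1$. Select a fraction $1-d_1/\psi(d_2)$ of the symbols repeated $k$ times, and the same fraction of those repeated $k+1$ times. With probability tending to one, user 1 lacks $(\psi(d_2)-d_1)N+o(N)$ of the selected symbols. We send

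$$
\left(\frac{\psi(d_2)-d_1}{p_1}+\xi\right)N
$$

uniform combinations of the selected symbols. User 1 then decodes all of them with probability tending to one.

The sum of the failure probabilities tends to zero on average over the coefficients, and hence for some deterministic choice of them. Since $\xi$ is arbitrary, we have proved the following.

**Theorem 1.** *For every field, channel and pair of distortions,*

$$
w_{\rm lin}\le w_{\rm in}:=\frac{1-d_2}{p_2}+\frac{(\psi(d_2)-d_1)^+}{p_1}. \tag{4}
$$

When $0<d_2<\epsilon_2$ and $d_1<\theta d_2$, successive segmentation [3] gives (4) with $\theta d_2$ in place of $\psi(d_2)$. In this range $\tau>1$, so $\psi(d_2)/d_2=E_1(\tau)/E_2(\tau)<\theta$, and the improvement is strict.

## IV. Outer Bound for Linear Codes

In this section we show that (4) is nearly optimal on every channel. We interpolate between an observer who sees the stronger user's output and one who sees only uncoded source symbols.

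### A. Convexity of the Expected Codimension

Let $(v_g)$ be a finite family of vectors in $\mathbb F_q^N$. Delete each $v_g$ independently with probability $m_g$. Let $V$ be the span of the remaining vectors, and put $G=N-\mathbb E\dim V$. The function $G$ is affine in each $m_g$.

Partition the indices with $v_g\notin V$ into *classes*. Two indices are in the same class when their vectors are proportional modulo $V$. With $D_g=m_g\,\partial/\partial m_g$, we claim that

$$
D_gG=\Pr(v_g\notin V),\qquad D_gD_hG=\Pr(g\text{ and }h\text{ lie in one class}). \tag{5}
$$

Indeed, $\partial G/\partial m_g$ is the probability that $v_g$ is outside the span of the other remaining vectors. Multiplying by $m_g$ gives the first identity.

For $g\ne h$, let $V'$ be the span of the remaining vectors with indices other than $g,h$. The mixed difference of the codimension is $1$ if $v_g,v_h$ are nonzero and proportional modulo $V'$, and is $0$ otherwise. Multiplying its expectation by $m_gm_h$ gives the second identity. For $g=h$, that identity follows from $D_g^2G=D_gG$.

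Now let $m_g=c_gz^{n_g}$, where $c_g\ge0$ and the $n_g$ are integers of either sign. Then $z\,d/dz=\sum_gn_gD_g$. Writing $n(C)=\sum_{g\in C}n_g$, we obtain from (5)

$$
z^2G''(z)=\Bigl[\bigl(z\tfrac d{dz}\bigr)^2-z\tfrac d{dz}\Bigr]G
=\mathbb E\sum_{\text{classes }C}n(C)\bigl(n(C)-1\bigr).
$$

Every term is nonnegative, because $n(C)$ is an integer.

**Lemma 1.** *If $m_g=c_gz^{n_g}$ with integer exponents, then $G$ is convex in $z$ on any interval of positive $z$ on which all $m_g\in[0,1]$.*

### B. The Latency Bound

Fix a linear code and an integer $k\ge0$. Apply Lemma 1 to the family $x_1,\dots,x_W,u_1,\dots,u_N$. For $z\in[\epsilon_1,1]$, delete each $x_t$ with probability $z$, and each $u_j$ with probability $(\epsilon_1/z)^k$. Then

$$
\begin{aligned}
N-p_2W-(1-\theta^k)N\delta_2
&\overset{(a)}{\le}G(\epsilon_2)\\
&\overset{(b)}{\le}\gamma G(\epsilon_1)+(1-\gamma)G(1)\\
&\overset{(c)}{\le}\gamma N\delta_1+(1-\gamma)N\epsilon_1^k,
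\end{aligned}
$$

where

- (a) follows from (1), since at $z=\epsilon_2$ each $u_j$ remains with probability $1-\theta^k$, and can raise the dimension only if $j\notin A(R_2)$;
- (b) is Lemma 1, since $\epsilon_2=\gamma\epsilon_1+(1-\gamma)$;
- (c) follows from (1), since only coding vectors remain at $z=\epsilon_1$ and only unit vectors remain at $z=1$.

We may replace each $\delta_i$ by any upper bound on it. Rearranging, every latency $w$ achievable with linear codes satisfies

$$
w\ge\frac{1-d_2}{p_2}+\frac{\ell_k(d_2)-d_1}{p_1},\qquad
\ell_k(d)=\frac{\theta^kd-(1-\gamma)\epsilon_1^k}{\gamma}.
$$

The line $\ell_k$ passes through $(\epsilon_2^k,\epsilon_1^k)$ and $(\epsilon_2^{k+1},\epsilon_1^{k+1})$. Put $\varphi=\sup_{k\ge0}\ell_k$. Together with $w\ge(1-d_2)/p_2$, this gives

$$
w_{\rm lin}\ge w_{\rm out}:=\frac{1-d_2}{p_2}+\frac{(\varphi(d_2)-d_1)^+}{p_1}. \tag{6}
$$

### C. The Gap Between the Bounds

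The bounds agree when $d_2=0$. Otherwise take $\tau$, $k$ and $\alpha$ from Section III. Since $\ell_k(E_2(\tau))=E_1(\tau)$,

$$
\psi(d_2)-\varphi(d_2)\le\alpha\ell_k(E_2(\tau))-\ell_k(\alpha E_2(\tau))
=(1-\alpha)\frac{1-\gamma}{\gamma}\epsilon_1^k .
$$

For $n\in\{k,k+1\}$, we have

$$
np_2-1+\epsilon_2^n\le\binom n2p_2^2\le \frac{nkp_2^2}{2}.
$$

Thus (2) gives $1-\alpha\le\alpha\tau kp_2^2/2$, and so

$$
w_{\rm in}-w_{\rm out}\le\alpha\tau\cdot\frac{\gamma(1-\gamma)}2\cdot kp_1\epsilon_1^k .
$$

Finally, $\alpha\tau\le w_{\rm out}$ by (3), and $kp_1\epsilon_1^k\le kp_1e^{-kp_1}\le1/e$.

**Theorem 2.** *For every field, channel and pair of distortions,*

$$
w_{\rm out}\le w_{\rm lin}\le w_{\rm in}
\le\Bigl(1+\frac{\gamma(1-\gamma)}{2e}\Bigr)w_{\rm out}
\le\Bigl(1+\frac1{8e}\Bigr)w_{\rm out}.
$$

*Moreover, $w_{\rm in}=w_{\rm out}$ if $d_2=0$ or $\lfloor\tau\rfloor=0$.*

## V. Minmax Latency Optimality

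In this section we close the gap for well-separated channels. Our scheme places only one repeated symbol in each transmission, and the bound (6) does not account for this limitation. We show that a linear code which tries to evade it loses at least as much as it gains.

By Theorem 2, we may assume $d_2>0$ and $k=\lfloor\tau\rfloor\ge1$. Define

$$
a=\frac{\epsilon_2^{k+1}\theta^k(1-\theta)}{1+kp_2},\qquad
\beta=\theta^k\,\frac{1+kp_1}{1+kp_2},
$$

$$
\Lambda=\frac{\beta^2}a=\frac{\theta^k(1+kp_1)^2}{\epsilon_2^{k+1}(1-\theta)(1+kp_2)} .
$$

Throughout the section we assume

$$
\theta<\epsilon_2\qquad\text{and}\qquad5\Lambda\le(\epsilon_2-\theta)^2. \tag{7}
$$

The constants are chosen so that

$$
\epsilon_2^m(\beta-\theta^m)\le am\quad\text{for all integers }m\ge0,\text{ with equality at }m=k,k+1. \tag{8}
$$

The equalities follow by substitution. For the inequality, consider $F(m)=am+\epsilon_1^m-\beta\epsilon_2^m$ for real $m$. Its second derivative changes sign once, from positive to negative, and $F'(m)\to a>0$. Hence $F'$ changes sign at most once, from negative to positive. As $F(k)=F(k+1)=0$, we have $F\ge0$ outside $(k,k+1)$.

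Equality at $m=k$ gives $a\le\beta$, and therefore $\beta\le\Lambda$. Using $\beta\le1/5$ and $(\epsilon_2-\theta)^2\le\epsilon_2(1-\theta)=\epsilon_2-\epsilon_1$, we deduce from (7) that

$$
\beta\le\frac{1-\theta}2,\qquad a+\Lambda\le\epsilon_2-\epsilon_1,\qquad3\Lambda+\beta\le(1-\beta)(\epsilon_2-\theta)^2. \tag{9}
$$

### A. Classifying the Transmissions

Fix a linear code. Let $R,R'$ be independent copies of the weaker user's received set, and write $V=V(R)$, $A=A(R)$ and $A'=A(R')$. The expected number of independent equations in excess of the decoded symbols is

$$
J=\mathbb E[\dim V-|A|]\le p_2W-N(1-\delta_2). \tag{10}
$$

Call $t$ *opaque for $R$* if

$$
x_t\notin V(R\setminus\{t\})+\mathbb F_qu_j\qquad\text{for every }j\in[N].
$$

Such a transmission is new to the user but reveals no source symbol. This property depends only on $R\setminus\{t\}$, and it is preserved when $R$ shrinks. Put

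$$
\eta_t=\Pr(t\text{ is opaque for }R),\qquad
L_t=\Pr(t\text{ is opaque for }R\text{ but not for }R\cup R'),
$$

and let $\eta=\sum_t\eta_t$ and $L=\sum_tL_t$. If $t$ is not opaque for $R'$, it is not opaque for $R\cup R'$. Therefore

$$
\eta_t(1-\eta_t)\le L_t. \tag{11}
$$

Let $B(R)$ be the set of $t\in R$ that are opaque for $R$. Each of their vectors is outside the span of the other received vectors, so deleting $B(R)$ lowers the dimension by $|B(R)|$. None of them can have a nonzero coefficient when some $u_j$ is written in terms of received vectors. Hence

$$
A(R\setminus B(R))=A(R). \tag{12}
$$

It follows that

$$
J=J_0+p_2\eta,\qquad\text{where}\quad J_0=\mathbb E\bigl[\dim V(R\setminus B(R))-|A|\bigr]\ge0. \tag{13}
$$

For $j\notin A$, define

$$
C_j=C_j(R)=\{t:x_t\in(V+\mathbb F_qu_j)\setminus V\}.
$$

These are exactly the erased transmissions whose addition to $R$ would reveal $S(j)$. If $C_j$ and $C_{j'}$ intersect, then $V+\mathbb F_qu_j=V+\mathbb F_qu_{j'}$, and the two sets are equal.

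We call an index $j\notin A$

- *bare* if $C_j$ is empty;
- *tied* if $C_j$ is nonempty and equals $C_{j'}$ for some $j'\ne j$;
- *isolated* otherwise.

Let $N_0$ and $N_1$ be the expected numbers of bare and tied indices, and put

$$
\Gamma=\mathbb E\sum_{j\text{ isolated}}\bigl(\beta-\theta^{|C_j|}\bigr)^+ .
$$

### B. The Advantage of the Stronger User

Let $R''$ be independent of $R,R'$ and contain each $t$ independently with probability $1-\theta/\epsilon_2$. Then $Q=R'\cup R''$ omits each $t$ with probability $\theta$, so $R\cup Q$ is distributed as the stronger user's received set. We bound

$$
\Delta=\mathbb E[\dim V(R\cup Q)-\dim V].
$$

Let $O$ be the set of $t\notin R$ that are opaque for $R$. Let $I$ be the set of $j\notin A$ for which $C_j$ meets $Q$, and let $c$ be the number of distinct sets $C_j$ with $j\in I$.

Every $t$ with $x_t\notin V$ belongs to $O$ or to some $C_j$. Modulo $V$, the space $V(R\cup Q)$ is therefore spanned by the $u_j$ with $j\in I$ and the $x_t$ with $t\in O\cap Q$. This gives

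$$
\Delta\le\mathbb Ec+\mathbb E|O\cap Q|=\mathbb Ec+(\epsilon_2-\epsilon_1)\eta. \tag{14}
$$

Some of these spanning vectors are redundant. Let $O'$ be the set of $t\in O\setminus R'$ that are not opaque for $R\cup R'$. Then $\mathbb E|O'|=\epsilon_2^2L$. For each $t\in O'$, choose $j(t)$ as a function of $(R,R')$ such that

$$
x_t\in V(R\cup R')+\mathbb F_qu_{j(t)} .
$$

Let $O''$ consist of those $t\in O'\cap R''$ for which $j(t)$ is bare or belongs to $A\cup I$.

Given $(R,R')$, each $t\in O'$ lies in $O''$ with probability at least $(1-\theta/\epsilon_2)^2$. Indeed, it suffices that $R''$ contain $t$ and, if $j(t)$ is neither bare nor in $A$, one fixed element of $C_{j(t)}$. Thus $\mathbb E|O''|\ge(\epsilon_2-\theta)^2L$.

Add the unit vectors of all bare indices to the spanning family. We can then remove all $x_t$ with $t\in O''$ at once. This is because $O''$ is disjoint from $R'$, so the remaining vectors still span $V(R\cup R')$ and each required $u_{j(t)}$ modulo $V$. Hence

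$$
\Delta\le\mathbb Ec+(\epsilon_2-\epsilon_1)\eta+N_0-(\epsilon_2-\theta)^2L. \tag{15}
$$

We also have

$$
\begin{aligned}
\mathbb Ec
&\overset{(a)}{\le}\mathbb E\sum_{j\notin A}\bigl(1-\theta^{|C_j|}\bigr)-\frac{1-\theta}2N_1\\
&\overset{(b)}{\le}(1-\beta)N\delta_2-(1-\beta)N_0+\beta N_1+\Gamma-\frac{1-\theta}2N_1\\
&\overset{(c)}{\le}(1-\beta)(N\delta_2-N_0)+\Gamma,
\end{aligned}
$$

where

- (a) holds because a set belonging to $n\ge2$ tied indices is overcounted $n-1\ge n/2$ times, and meets $Q$ with probability at least $1-\theta$;
- (b) follows by writing $1-\theta^m=(1-\beta)+(\beta-\theta^m)$ and treating the three kinds of index separately;
- (c) follows from (9).

Averaging (14) and (15) with weights $\beta$ and $1-\beta$ cancels $N_0$.

**Lemma 2.** *Under (7), every linear code satisfies*

$$
\Delta\le(1-\beta)N\delta_2+\Gamma+(\epsilon_2-\epsilon_1)\eta-(1-\beta)(\epsilon_2-\theta)^2L .
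$$

### C. A Packing Inequality

We now charge $\Gamma$ to individual transmissions. For nonempty $C\subseteq[W]$, let

$$
P_{j,C}=\Pr(j\text{ is isolated and }C_j=C),\qquad
y_{j,C}=\frac{(\beta-\theta^{|C|})^+}{|C|}P_{j,C}.
$$

All of $C$ is erased on this event, so $P_{j,C}\le\epsilon_2^{|C|}$. By (8), $y_{j,C}\le a$.

Let $s_t$ be the sum of $y_{j,C}$ over all $(j,C)$ with $t\in C$, so that $\Gamma=\sum_ts_t$. Let $\sigma_t$ be the sum of the products $y_{j,C}\,y_{j',C'}$ over unordered pairs of distinct such terms.

Bonferroni's inequality, applied to independent events of probabilities $y_{j,C}/a$, gives $s_t\le a+\sigma_t/a$. The events defining the $P_{j,C}$ with $t\in C$ are disjoint, and each implies that $t$ is not opaque. Hence also $s_t\le\beta(1-\eta_t)$. Averaging these two bounds with weights $1-\eta_t$ and $\eta_t$, and using (11), we obtain

$$
s_t\le a(1-\eta_t)+\sigma_t/a+\beta L_t. \tag{16}
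$$

It remains to bound the two kinds of pair that contribute to $\sigma_t$.

*1) Different source symbols.* Fix $t$ and put $P_j=\sum_{C\ni t}P_{j,C}$. For $T\subseteq[N]$, let $\mathcal G$ be the event that

$$
x_t\in V(R\setminus\{t\})+\mathbb F_qu_j\qquad\text{for some }j\in T .
$$

Define $\mathcal G'$ in the same way from $[N]\setminus T$. Both events are increasing in $R$, and their union has probability $1-\eta_t$.

Harris's inequality [11] states that increasing events are nonnegatively correlated under a product measure. Equivalently,

$$
\Pr(\mathcal G\setminus\mathcal G')\Pr(\mathcal G'\setminus\mathcal G)
\le\Pr(\mathcal G\cap\mathcal G')\Pr\bigl((\mathcal G\cup\mathcal G')^c\bigr).
$$

If $j\in T$ is isolated and $t\in C_j$, then $\mathcal G$ occurs and $\mathcal G'$ does not. The symmetric statement holds for $j\notin T$. Therefore

$$
\Bigl(\sum_{j\in T}P_j\Bigr)\Bigl(\sum_{j\notin T}P_j\Bigr)\le(1-\eta_t)\eta_t\le L_t .
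$$

Averaging over a uniformly random $T$ gives $\sum_{j<j'}P_jP_{j'}\le2L_t$. (A sharper inequality of this type is due to Gladkov [12].) Pairs with $j\ne j'$ thus contribute at most $2\beta^2L$ to $\sum_t\sigma_t$.

*2) One source symbol and different sets.* For distinct nonempty $C,C'$, we have $|C\cap C'|/(|C||C'|)\le1/2$. Writing $C_j'=C_j(R')$, these pairs contribute to $\sum_t\sigma_t$ at most

$$
\frac{\beta^2}4\sum_j\Pr(j\notin A\cup A',\,C_j\ne C'_j)
\le\frac{\beta^2}2\sum_j\Pr(j\notin A\cup A',\,C_j\not\subseteq C'_j). \tag{17}
$$

Fix $R$ and $j\notin A$, and consider the following two events for $R'$:

$$
\mathcal E=\{j\notin A',\ C_j\not\subseteq C_j'\},\qquad
\mathcal F=\{j\notin A',\ C_j\cap R'\ne\emptyset\}.
$$

Given $R'\in\mathcal E\setminus\mathcal F$, add to it the least element of $C_j\setminus C_j'$. This does not reveal $S(j)$, so the new set lies in $\mathcal F$. The map is injective, since the added element is the only member of $C_j$ in the new set. It multiplies probabilities by $p_2/\epsilon_2$. Consequently

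$$
\Pr(\mathcal E)\le(1+\epsilon_2/p_2)\Pr(\mathcal F)=\Pr(\mathcal F)/p_2 .
$$

On $\mathcal F$ we have $j\in A(R\cup R')$. Thus (17) is at most $\beta^2M/(2p_2)$, where

$$
M=\mathbb E\,\bigl|A(R\cup R')\setminus(A\cup A')\bigr| .
$$

To bound $M$, write $B^*=B(R\cup R')$. By (12), the vectors indexed by $(R\cup R')\setminus B^*$ span every $u_j$ with $j\in A(R\cup R')$. This index set is covered by

$$
R\setminus B(R),\qquad R'\setminus B(R'),\qquad B(R)\setminus B^*,\qquad B(R')\setminus B^* .
$$

Work modulo the span of the $u_j$ with $j\in A\cup A'$. Each of the first two sets then spans a space of expected dimension at most $J_0$. Each of the last two has expected size $p_2L$. Hence $M\le2J_0+2p_2L$.

The two cases together give $\sum_t\sigma_t\le\beta^2(3L+J_0/p_2)$. We now sum (16) over $t$.

**Lemma 3.** *Every linear code satisfies*

$$
\Gamma\le a(W-\eta)+(3\Lambda+\beta)L+\Lambda J_0/p_2 .
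$$

### D. Matching the Inner Bound

Substitute Lemma 3 into Lemma 2. By (9), the coefficient of $L$ is nonpositive and $\Lambda\le\epsilon_2-\epsilon_1-a$. Using (13), we get

$$
\Delta\le(1-\beta)N\delta_2+aW+(\epsilon_2-\epsilon_1-a)J/p_2. \tag{18}
$$

It follows that

$$
\begin{aligned}
N(1-\delta_1)
&\overset{(a)}{\le}N(1-\delta_2)+J+\Delta\\
&\overset{(b)}{\le}N(1-\beta\delta_2)+aW+(p_1-a)J/p_2\\
&\overset{(c)}{\le}N(1-\beta\delta_2)+p_1W-(p_1-a)N(1-\delta_2)/p_2,
\end{aligned}
$$

where

- (a) follows from (1) and the definitions of $J$ and $\Delta$;
- (b) follows from (18) and $p_2+\epsilon_2-\epsilon_1=p_1$;
- (c) follows from (10).

Since $(p_1-a)/p_2\ge1\ge\beta$, we may replace each $\delta_i$ by any upper bound on it. Therefore

$$
w_{\rm lin}\ge\frac{1-d_2}{p_2}+\frac1{p_1}\Bigl(\beta d_2-a\,\frac{1-d_2}{p_2}-d_1\Bigr).
$$

By (3) and the two equalities in (8),

$$
\beta d_2-a\,\frac{1-d_2}{p_2}=\alpha\bigl(\beta E_2(\tau)-a\tau\bigr)=\alpha E_1(\tau)=\psi(d_2).
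$$

Together with $w_{\rm lin}\ge(1-d_2)/p_2$, this proves $w_{\rm lin}\ge w_{\rm in}$ under (7).

It remains to identify when (7) holds. Put $\rho=\theta/\epsilon_2=\epsilon_1/\epsilon_2^2$. Then

$$
\Lambda\le\frac{(k+1)^2\rho^k}{\epsilon_2(1-\theta)} .
$$

*Case I: $\epsilon_1\le\epsilon_2^5/25$.* Here $\theta\le\rho\le\epsilon_2^3/25$, and $(k+1)^2\rho^k\le4\rho$ for all $k\ge1$. Hence

$$
5\Lambda\le\tfrac56\,\epsilon_2^2<\bigl(\tfrac{24}{25}\bigr)^2\epsilon_2^2\le(\epsilon_2-\theta)^2 .
$$

*Case II: $\epsilon_1<\epsilon_2^2$.* Here $\rho<1$, so $\Lambda\to0$ as $k\to\infty$. Since $k\to\infty$ as $d_2\to0$, condition (7) holds for all sufficiently small $d_2>0$.

**Theorem 3.** *Over every finite field and for every $d_1$,*

$$
w_{\rm lin}=\frac{1-d_2}{p_2}+\frac{(\psi(d_2)-d_1)^+}{p_1}
$$

*whenever $d_2=0$, or $\lfloor\tau\rfloor=0$, or (7) holds with $k=\lfloor\tau\rfloor$. In particular, the equality holds*

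1. *for all $d_2$, if $\epsilon_1\le\epsilon_2^5/25$;*
2. *for all $d_2$ below a positive threshold depending only on $(\epsilon_1,\epsilon_2)$, if $\epsilon_1<\epsilon_2^2$.*

For $d_1=0$ and $0<d_2\le1-\gamma$, this latency is $w^++\psi(d_2)/p_1$, which is strictly larger than $w^+$.

## VI. Comparison with Feedback

We now determine the largest factor that can be lost relative to $w^+$, the latency achieved with feedback in [1].

### A. An Upper Bound on the Loss

If $p_2w^+\ge1$, both users can decode the whole source at latency $w^+$. Otherwise, apply Theorem 1 with the distortion $d_2'=1-p_2w^+\le d_2$. Then $\alpha\tau=w^+$ by (3).

Put $x=p_1w^+$. Since $\alpha\le1$,

$$
\psi(d_2')=\alpha\epsilon_1^k(1-fp_1)\le e^{-p_1\tau}\le e^{-x}.
$$

Also $d_1\ge(1-x)^+$. The inequality $e^{-x}-(1-x)^+\le x/e$ holds by convexity for $x\le1$, and is immediate for $x\ge1$. Hence $w_{\rm lin}\le(1+1/e)w^+$.

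### B. An Outer Bound for Arbitrary Codes

Consider any code, linear or not, and let $n$ be an integer with $\epsilon_1\ge\epsilon_2^n$. We compare the stronger user with $n$ weaker users who pool their outputs, in the spirit of converses for erasure multiple descriptions [13].

Pass $X^W$ through $n$ independent copies of the weaker channel. Let $Z$ denote all the erasure patterns. For copy $i$, let $Y_i$ be the output, $\hat S_i$ the reconstruction by decoder 2, and $A_i$ its set of unerased positions. Write $\mathbb E|A_i|=N(1-\delta)$, and measure entropy in base $q$.

A reconstruction that reveals $r$ symbols on average carries at least $r$ units of information about the source. The stronger channel is a degraded version of the $n$ copies together. Therefore

$$
\begin{aligned}
N(1-d_1)
&\le H(Y_1,\dots,Y_n\mid Z)\\
&\overset{(a)}{\le}H(\hat S_1,\dots,\hat S_n)+\sum_{i=1}^n\bigl[H(Y_i\mid Z)-H(\hat S_i\mid Z)\bigr]\\
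&\overset{(b)}{\le}\frac{nN}{\log_2q}+\mathbb E\Bigl|\bigcup_iA_i\Bigr|+n\bigl[p_2W-N(1-\delta)\bigr]\\
&\overset{(c)}{\le}\frac{nN}{\log_2q}+N(1-\delta^n)+n\bigl[p_2W-N(1-\delta)\bigr],
\end{aligned}
$$

where

- (a) follows from the chain rule, since $\hat S_i$ is a function of $Y_i$;
- (b) holds because the reconstructions are specified by the $n$ sets $A_i$ and the source symbols on their union, while $H(Y_i\mid Z)\le p_2W$ and $H(\hat S_i\mid Z)\ge I(S^N;\hat S_i)\ge N(1-\delta)$;
- (c) follows from Jensen's inequality, since the $A_i$ are i.i.d. given the source.

The function $\delta^n/n-\delta$ is nonincreasing on $[0,1]$, so

$$
p_2w_{\rm all}\ge1-d_2+\frac{d_2^n-d_1}n-\frac1{\log_2q}. \tag{19}
$$

### C. Tightness

Take $n\ge2$, $\epsilon_1=\epsilon_2^n$, $d_1=0$ and $d_2=1-1/n$. As $\epsilon_2\to1$, both $\gamma$ and $p_2w^+$ tend to $1/n$.

On each interval $[\epsilon_2^{k+1},\epsilon_2^k]$, the line $\ell_k$ is a chord of the convex function $d^n$. Hence $\varphi(d_2)\ge d_2^n$. From (6) and (19),

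$$
\liminf_{\epsilon_2\to1}\frac{w_{\rm lin}}{w^+}\ge1+\Bigl(1-\frac1n\Bigr)^n,\qquad
\liminf_{\epsilon_2\to1}\frac{w_{\rm all}}{w^+}\ge1+\Bigl(1-\frac1n\Bigr)^n-\frac n{\log_2q}.
$$

In the first bound we let $n\to\infty$. In the second we let $q\to\infty$ and then $n\to\infty$.

**Theorem 4.** *With suprema taken over all channels and all distortions for which $w^+>0$,*

$$
\sup\frac{w_{\rm lin}}{w^+}=1+\frac1e\quad\text{for every }q,
\qquad\text{and}\qquad
\lim_{q\to\infty}\,\sup\frac{w_{\rm all}}{w^+}=1+\frac1e .
$$

## VII. Conclusion

We have determined the optimal linear latency of two-terminal erasure source-broadcast without feedback to within 4.6% in general, and exactly under the conditions of Theorem 3. The code that achieves this repeats part of the source and carries the rest in the duplicate receptions. The worst-case cost of having no feedback is a factor $1+1/e$ for linear codes, and for arbitrary codes in the limit of large alphabets.

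Two questions remain open. We have not determined the exact linear latency outside the range of Theorem 3, and we do not claim that our scheme is optimal there. Also, the converses in Theorems 2 and 3 apply only to linear codes in the sense of Definition 2, so nonlinear codes may do better on a given channel.

## References

[1] L. Tan, K. Mahdaviani and A. Khisti, "Two-terminal erasure source-broadcast with feedback," arXiv:2105.00332, 2021.

[2] L. Tan, K. Mahdaviani and A. Khisti, "Three-terminal erasure source-broadcast with feedback," arXiv:2105.00353, 2021.

[3] L. Tan, Y. Li, A. Khisti and E. Soljanin, "Successive segmentation-based coding for broadcasting over erasure channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] L. Tan, A. Khisti and E. Soljanin, "Distortion bounds for broadcasting a binary source in the presence of erasures," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

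[5] Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] K. Khezeli and J. Chen, "A source-channel separation theorem with application to the source broadcast problem," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[7] S. Sanghavi, "Intermediate performance of rateless codes," in *Proc. IEEE Inf. Theory Workshop*, 2007.

[8] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

[9] S. Dughmi, T. Roughgarden and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *Proc. ACM Symp. Theory of Computing*, 2011.

[10] H. Esfandiari and M. Hajiaghayi, "Prophet secretary for matroids and XOS valuations: A separation at 1−1/e and a 0.6767 guarantee for i.i.d. weights," arXiv:2611.06891, 2026.

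[11] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[12] N. Gladkov, "A strong FKG inequality for multiple events," *Bull. London Math. Soc.*, vol. 56, 2024.

[13] E. Ahmed and A. B. Wagner, "Erasure multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 58, 2012.
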